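# Copula Factor Analysis Without Loss of Local Power

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how much power is lost in testing a correlation structure when a linear elliptical model with known generating variable is weakened to an elliptical copula with unknown margins and unknown generating variable. For factor models, and for all partial correlation graphs with hidden vertices, we show that asymptotically nothing is lost. A normal theory statistic computed from the ranks has a χ² limit and attains the local power bound of the linear model. This holds in every fixed dimension $d\ge3$, at regular points of the model other than the identity matrix, whenever the generating variable has finite Fisher information. The χ² limit also holds for every unbounded generating variable, without density or moment assumptions.

We also prove a converse. For a non-normal generating variable with finite information, ranks attain the bound only if the model leaves the diagonal of the inverse matrix free to first order. Finally, under rate conditions, the same statistic gives a χ² test for structure in elliptical extremes.

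**Keywords:** adaptive test, copula structure analysis, elliptical copula, factor analysis, graphical model, local power, ranks, tail dependence.

## 1 Introduction

The central step of a correlation structure analysis is a test of fit, for instance of the hypothesis that $m$ factors explain the dependence between $d$ variables. For elliptically distributed data this problem is well understood. The normal theory likelihood ratio statistic needs only a scalar correction; see Muirhead and Waternaux (1980), Tyler (1983), Browne (1984) and, for graphical models, Vogel and Fried (2011). Locally optimal tests are also available; see Paindaveine and Verdebout (2012). All these methods require that the observed vector is an affine image of a spherical one.

Klüppelberg and Kuhn (2006, 2009) assumed only that the copula is elliptical. They estimated its correlation matrix from Kendall's tau or from the tail copula, and tested the structure by weighted least squares; see also Haug, Klüppelberg, and Kuhn (2015). Later work on factor models, graphs and linear structures is also based on Kendall's tau; see Wegkamp and Zhao (2016), Barber and Kolar (2018) and Perreault, Nešlehová, and Duchesne (2023). This raises the question of what the weaker assumption costs, if the ranks are used in the best possible way.

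The answer is known for the normal copula. There, unknown margins cost no more than unknown variances; see Klaassen and Wellner (1997), Hoff, Niu, and Wellner (2014) and Segers, van den Akker, and Werker (2014). For general parametric copula families, Chen, Fan, and Tsyrennikov (2006) attain the semiparametric bound, which includes whatever loss the margins cause. If the generating variable is unknown as well, even its identification is delicate; see Derumigny and Fermanian (2022).

We answer the question for elliptical copulae with finite Fisher information, at regular points $R\ne I$ of a structure model. Call the model *diagonally free* if the diagonal of $R^{-1}$ can be varied without leaving it, to first order. Factor models and partial correlation graphs have this property, whereas equicorrelation does not.

* For a diagonally free model we construct a rank test which uses no knowledge of the margins or of the generating variable. It has the local power of the optimal test in the linear model with known generating variable (Theorem 3.5).
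* For any other model and any non-normal generating variable, every rank test falls short of this bound (Theorem 3.6).

The reason is a geometric identity (Lemma 3.4). To first order, a nonlinear distortion of the margins affects an M-estimator of scatter in only two ways: it rescales the variables, and it changes the diagonal of the inverse matrix. A diagonally free model absorbs both effects. It is therefore enough to recover the latent elliptical observations at a rate faster than $n^{-1/4}$, and we do so from linear inequalities which require no smoothness. For the product moment correlation, a related insensitivity to estimated transformations was found by de Leeuw (1988). Morrison, Baptista, and Basor (2022) show approximate preservation of zeros in the inverse covariance matrix of transformed, weakly correlated normal vectors.

All results are asymptotic, with the dimension and the generating variable fixed. The tuning sequences are chosen for the proofs, and we make no claim about small samples.

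Section 2 collects facts about elliptical laws. Section 3 introduces diagonally free models and states the main theorems. In Section 4 we construct the test and its version for extremes. Section 5 contains examples and a comparison with Kendall's tau. The proofs are in Section 6.

## 2 Preliminaries

Throughout, $d\ge3$, $c_d:=d(d+2)$ and $[x]_M:=\max(-M,\min(x,M))$.

**Definition 2.1.** Let $U$ be uniform on the unit sphere of $\mathbb R^d$ and independent of a *generating variable* $G>0$. For positive definite $\Sigma$ we write $\mathcal E_d(\Sigma,G)$ for the law of $G\Sigma^{1/2}U$. For a positive definite correlation matrix $R$, the copula of $\mathcal E_d(R,G)$ is denoted by $\mathcal{EC}_d(R,G)$.

The components of $Z\sim\mathcal E_d(R,G)$ have a common distribution function $H$, with quantile function $Q$. Let $\omega\in(0,\infty]$ be the right endpoint of $G$. Since $d\ge3$, some regularity is automatic.

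**Lemma 2.2.** *(i) $H$ has an even density which is non-increasing and positive on $(0,\omega)$. In particular, $Q$ is locally Lipschitz on $(0,1)$.*

*(ii) Put $\rho=R_{12}$. The conditional density of $Z_2$ given $Z_1=x$ is symmetric about $\rho x$. It is bounded away from zero on compact subsets of*
$$\{(x,y,\rho):\ x\ne0,\ |\rho|<1,\ x^2+(y-\rho x)^2/(1-\rho^2)<\omega^2\}.$$

**Definition 2.3.** If $\log G$ has an absolutely continuous density $p$, put $\mathcal I(G):=\int p'^2/p$ and $S:=d-(p'/p)(\log G)$. Otherwise put $\mathcal I(G):=\infty$. Further,
$$J(G):=\frac{d^2+\mathcal I(G)}{c_d}.$$

We call $G$ *normal* if it is a multiple of a $\chi_d$ variable; then $J(G)=1$. For $\psi\in C_c^1(\mathbb R)$ define
$$\mu(\psi):=E\,(d\,\psi+\psi')(\log G),\qquad \sigma^2(\psi):=E\,\psi^2(\log G).$$

**Lemma 2.4.** *If $\mathcal I(G)<\infty$ or $\omega=\infty$, then $J(G)$ is the supremum of $\mu(\psi)^2/(c_d\sigma^2(\psi))$ over all $\psi\in C_c^1(-\infty,\log\omega)$ with $\sigma^2(\psi)>0$.*

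## 3 Copula structure models

### 3.1 The model

It is convenient to include all rescalings of a correlation matrix in the model. On the symmetric matrices we use the Euclidean norm
$$\|B\|_R^2:=\tfrac12\operatorname{tr}(R^{-1}BR^{-1}B).$$

**Definition 3.1.** A *structure model* is a set $\mathcal M$ of positive definite matrices such that $D\Sigma D\in\mathcal M$ for all $\Sigma\in\mathcal M$ and all positive diagonal $D$. It is *regular at* a correlation matrix $R\in\mathcal M$ if, near $R$, it is an embedded $C^2$ submanifold of codimension $df\ge1$. We then write $\mathcal T$ for its tangent space at $R$, and $\Pi$ for the orthogonal projection onto $\mathcal T^\perp$ with respect to $\|\cdot\|_R$.

**Definition 3.2.** A model which is regular at $R$ is *diagonally free at $R$* if $RDR\in\mathcal T$ for every diagonal $D$.

Note that $-RDR$ is the derivative of $(R^{-1}+tD)^{-1}$ at $t=0$. Since $\mathcal T$ always contains $DR+RD$, the definition says that $\mathcal T$ contains
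$$\mathcal N(R):=\{DR+RD+RD'R:\ D,D'\text{ diagonal}\}. \tag{3.1}$$

**Example 3.3.** Take a graph with observed vertices $O=\{1,\dots,d\}$ and a possibly empty set $V$ of hidden vertices. Let $\mathcal M$ consist of the matrices $\Sigma=(\Omega^{-1})_{OO}$, where $\Omega$ is positive definite and vanishes at the missing edges. Then
$$\Sigma^{-1}=\Omega_{OO}-\Omega_{OV}\Omega_{VV}^{-1}\Omega_{VO}.$$
Adding a small diagonal matrix to $\Omega_{OO}$ preserves the constraints and adds the same matrix to $\Sigma^{-1}$. Hence $\mathcal M$ is diagonally free at every regular point.

For $V=\emptyset$ we obtain the partial correlation graphs. In general we obtain the structures of Chandrasekaran, Parrilo, and Willsky (2012). If $O$ has no internal edges and $V$ is complete, then $\Sigma=L\Phi L^T+\Omega_{OO}^{-1}$, where $L=-\Omega_{OO}^{-1}\Omega_{OV}$ and $\Phi$ is an arbitrary positive definite matrix. This covers the exploratory factor model and all factor models with prescribed zero loadings and a free factor covariance matrix.

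### 3.2 The effect of the margins

Put $A=R^{1/2}$, $Y=GU$ and $Z=AY$. Let $a_j$ and $b_j$ be the $j$-th columns of $A$ and $A^{-1}$. Then $Z_j=a_j^TY$, and changing $Z_j$ alone moves $Y$ in the direction $b_j$. For $\psi\in C_c^\infty(\mathbb R)$ define
$$\Psi(y):=\psi(\log|y|)\Big(\frac{yy^T}{|y|^2}-\frac Id\Big), \tag{3.2}$$
and let $\Psi'(y)[x]$ be its derivative at $y$ in the direction $x$. Compactly supported functions of $\log|y|$ are set to zero at $y=0$.

**Lemma 3.4.** *For every generating variable $G$:*

*(i) $E\,\Psi'(Y)[FY]=c_d^{-1}\mu(\psi)\big(F+F^T-\tfrac2d(\operatorname{tr}F)I\big)$ for all $F\in\mathbb R^{d\times d}$;*

*(ii) $A\,E\big(\Psi'(Y)[b_j]\mid Z_j\big)A\in\mathcal N(R)$ almost surely, for $j=1,\dots,d$.*

### 3.3 Model selection

Let $T_n$ be the statistic of Definition 4.4 below. It is a function of $\mathcal M$ and of the componentwise ranks only. We write $\chi^2_{df}(x)$ for the χ² law with noncentrality $x$.

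**Theorem 3.5.** *For each $n$ let $X_1,\dots,X_n$ be iid with continuous margins and copula $\mathcal{EC}_d(R_n,G)$. Assume that $R_n$ converges to a positive definite $R\ne I$, and that $G$ is unbounded or $\mathcal I(G)<\infty$.*

*(i) If $\mathcal M$ is diagonally free at $R$ and $R_n=R$, then $T_n\xrightarrow{d}\chi^2_{df}$.*

*(ii) Let $\mathcal M$ be diagonally free at $R$ and $\sqrt n(R_n-R)\to B$. If $\mathcal I(G)<\infty$, then*
$$T_n\xrightarrow{d}\chi^2_{df}\big(J(G)\,\|\Pi B\|_R^2\big). \tag{3.3}$$
*If $\mathcal I(G)=\infty$ and $\Pi B\ne0$, then $T_n\xrightarrow{P}\infty$.*

*(iii) If $R$ is not in the closure of $\mathcal M$, then $T_n\xrightarrow{P}\infty$.*

To compare (3.3) with the linear model, fix a level $\gamma\in(0,1)$ and put $\beta(x):=P(\chi^2_{df}(x)>\chi^2_{df,1-\gamma})$. Let $E_{n,B}$ denote expectation for a sample of size $n$ from $\mathcal E_d(R+B/\sqrt n,G)$. For $c>0$ let $\nu_c$ be the uniform distribution on $\{B\in\mathcal T^\perp:\|B\|_R^2=c\}$. The *local power* of a sequence of tests $\varphi_n$ is
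$$\limsup_{n\to\infty}\int E_{n,B}\,\varphi_n\ \nu_c(dB).$$

**Theorem 3.6.** *Let $\mathcal M$ be regular at $R$, let $\mathcal I(G)<\infty$, and let $\limsup_nE_{n,0}\varphi_n\le\gamma$. The tests may depend on $R$ and $G$.*

*(i) The local power is at most $\beta(J(G)c)$.*

*(ii) Suppose that $G$ is not normal and that $\mathcal M$ is not diagonally free at $R$. Then there is a constant $\beta^*<\beta(J(G)c)$ which bounds the local power of all such tests that are based on the ranks. The same constant bounds the local power of all such tests, rank-based or not, if one component of the alternatives undergoes a suitable increasing transformation depending on $n$ and $B$.*

Part (i) is the classical bound. In the linear model it is attained by the efficient score test; see Choi, Hall, and Schick (1996). Passing from $R+B/\sqrt n$ to its correlation matrix changes $B$ by an element of $\mathcal T$, in the limit. The two theorems therefore give the following characterization.

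**Corollary 3.7.** *Let $\mathcal M$ be regular at $R\ne I$, and let $G$ be non-normal with $\mathcal I(G)<\infty$. A rank test attains the local power bound of the linear model if and only if $\mathcal M$ is diagonally free at $R$. In that case $T_n$ attains it for all such $G$ simultaneously.*

By the results of Segers et al. (2014), the normal case has to be excluded from the necessity statement.

For factor analysis, let $\mathcal M_m$ be the set of matrices $LL^T+D$ with $L\in\mathbb R^{d\times m}$ and $D$ positive diagonal. We use the condition of Anderson and Rubin (1956): after deleting any row of $L$, two disjoint nonsingular $m\times m$ submatrices remain.

**Corollary 3.8.** *Let $R=LL^T+D$ satisfy this condition, with $m\ge1$ and $df=d(d-1)/2-dm+m(m-1)/2\ge1$. Let $G$ be unbounded or $\mathcal I(G)<\infty$. Then Theorem 3.5(i) and (ii) apply to $\mathcal M_m$. Under $\mathcal{EC}_d(R,G)$, the smallest number of factors not rejected by the χ² tests equals $m$ with probability tending to $1-\gamma$.*

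## 4 Methodology

### 4.1 A normal theory statistic for scores

We use the normal theory discrepancy function
$$D_{\rm ML}(\Sigma_1,\Sigma)=\operatorname{tr}(\Sigma_1\Sigma^{-1})-\log\det(\Sigma_1\Sigma^{-1})-d.$$

**Definition 4.1.** Given *scores* $\hat Z_1,\dots,\hat Z_n\in\mathbb R^d$, a correlation matrix $\tilde R$ and $\psi\in C_c^\infty(\mathbb R)$, put $\hat Y_i=\tilde R^{-1/2}\hat Z_i$ and
$$\hat\mu=\frac1n\sum_i(d\,\psi+\psi')(\log|\hat Y_i|),\qquad \hat\sigma^2=\frac1n\sum_i\psi^2(\log|\hat Y_i|),\qquad \hat n=\frac{n\hat\mu^2}{c_d\hat\sigma^2}.$$
Define
$$\hat\Sigma=\tilde R+\frac{c_d}{n\hat\mu}\,\tilde R^{1/2}\sum_i\Psi(\hat Y_i)\,\tilde R^{1/2},\qquad T=\hat n\inf_{\Sigma\in\mathcal M}D_{\rm ML}(\hat\Sigma,\Sigma). \tag{4.1}$$

Thus $T$ is the usual likelihood ratio statistic for the matrix $\hat\Sigma$ and the sample size $\hat n$. Here and below, a statistic is set to zero if a step of its construction is undefined.

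**Proposition 4.2.** *For each $n$ let $Z_1,\dots,Z_n$ be iid $\mathcal E_d(R_n,G_n)$, where the correlation matrices $R_n$ converge to a positive definite $R$. Put $L_n=2\log n$ and $\varepsilon=n^{-\delta}$ with $1/4<\delta<1/2$. Let $M\le L_n$ and $\psi$ be non-random, possibly depending on $n$. Assume:*

*(A1) $\operatorname{supp}\psi\subset(-\log L_n,\log(M-\varepsilon))$ and $\|\psi\|_{C^2}\le L_n$. Under $G_n$, both $\mu=\mu(\psi)$ and $\sigma^2=\sigma^2(\psi)$ are at least $1/L_n$.*

*(A2) With probability tending to one, $\|\tilde R-R_n\|\le\varepsilon$ and $\max_{i,j}|\hat Z_{ij}-[Z_{ij}]_M|\le\varepsilon$, and $\hat Z_{ij}\le\hat Z_{i'j}$ whenever $Z_{ij}\le Z_{i'j}$.*

*Put $n^*=n\mu^2/(c_d\sigma^2)$. Then $\hat\Sigma\xrightarrow{P}R$ and $\hat n/n^*\xrightarrow{P}1$. If $\mathcal M$ is diagonally free at $R$ and $R_n-R=O(n^{-1/2})$, then*
$$\sqrt T=(1+o_P(1))\,\big\|\xi_n+\sqrt{n^*}\,\Pi(R_n-R)\big\|_R+o_P(1), \tag{4.2}$$
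*where $\xi_n$ converges in distribution to a standard normal vector in $\mathcal T^\perp$.*

Apart from (A2), the scores and $\tilde R$ may depend on the sample in any way.

### 4.2 Scores based on conditional symmetry

We reserve the first $N=4\lceil n/(4\log n)\rceil$ observations as a pilot sample and put
$$K=\lceil N^{1/2}\log N\rceil,\quad \ell=\lceil N^{2/3}\rceil,\quad \lambda=2\ell^{1/2}\log N,\quad \varepsilon_n=n^{-3/10}.$$
Let $\tilde R=(\sin(\pi\hat\tau_{jj'}/2))_{j,j'}$, where $\hat\tau$ is the Kendall's tau matrix of the pilot sample. Select a pair of distinct components with largest $|\hat\tau_{jj'}|$, and reverse the order of the second one if $\hat\tau_{jj'}<0$. Let $(r_i,s_i)$, $i\le N$, be the pilot ranks of this pair. For $0\le r\le N-\ell$ put
$$W_r(s,t)=\#\{i:r<r_i\le r+\ell,\ s_i\le s\}-\#\{i:r<r_i\le r+\ell,\ s_i>t\}.$$

By conditional symmetry, the sign of $W_r(s,t)$ indicates on which side of the regression line the midpoint of $Q(s/N)$ and $Q(t/N)$ lies. We turn this into linear inequalities, in the spirit of Scott (1964).

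**Definition 4.3.** Let $\mathcal Q$ be the polyhedron of all $q_1\le\dots\le q_{N-1}$ with $q_{N/2}=0$ and $q_{3N/4}=1$ which satisfy
$$q_{s-K}+q_{t-K}\le q_{s'+K}+q_{t'+K} \tag{4.3}$$
whenever $K<s,t,s',t'<N-K$ and, for some $r+\ell\le r'$, both $W_r(s,t)<-\lambda$ and $W_{r'}(s',t')>\lambda$. Let $\hat q$ be its element of least Euclidean norm.

An index $K<s<N-K$ is *reliable* if $\sup_{\mathcal Q}q_{s+K}-\inf_{\mathcal Q}q_{s-K}\le\varepsilon_n$. Let $[s_-,s_+]$ be the largest interval of reliable indices containing $N/2$, and put
$$\hat M=\min(\hat q_{s_+},-\hat q_{s_-},\log n).$$
Rank the pilot sample and the remaining sample separately. If $X_{ij}$ has rank $r$ in its subsample of size $n'$, its score is $\hat Z_{ij}=[\hat q_s]_{\hat M}$, where $s=\min(\lceil Nr/n'\rceil,N-1)$.

It remains to choose $\psi$. We combine sample splitting, as in Bickel (1982), with estimation of a score function through integration by parts, as in Cox (1985). Fix a sequence $\psi_1,\psi_2,\ldots$ in $C_c^\infty(\mathbb R)$ such that, for every open interval, each $C^1$ function with compact support in that interval is a $C^1$ limit of members supported in it. Such a sequence exists by separability.

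**Definition 4.4.** A function $\psi_l$ with $l\le\log n$ is *admissible* if
$$\operatorname{supp}\psi_l\subset\big(-\log\log n,\ \log(\hat M-2\varepsilon_n)\big),\qquad \|\psi_l\|_{C^2}\le\log n,$$
and if $\hat\mu\ge1$ and $\hat\sigma^2\ge1$ on the pilot sample. Let $\hat\psi$ be the first admissible function which maximizes $\hat\mu^2/\hat\sigma^2$ on the pilot sample. Then $T_n$ is the statistic (4.1) computed from $\tilde R$, $\hat\psi$ and the scores of the remaining $n-N$ observations.

**Proposition 4.5.** *In the setting of Theorem 3.5, scale $G$ so that $Q(3/4)=1$. Put $Z_{ij}=Q(F_j(X_{ij}))$, where $F_j$ are the margins.*

*(i) With probability tending to one, $\|\tilde R-R_n\|\le\varepsilon_n$ and $\max_{i,j}|\hat Z_{ij}-[Z_{ij}]_{\hat M}|\le\varepsilon_n$. Moreover, $P(\hat M>M)\to1$ for every $M<\omega$.*

*(ii) With probability tending to one, $\hat\psi$ exists and $\mu(\hat\psi),\sigma^2(\hat\psi)\ge1/2$. Moreover, $\mu(\hat\psi)^2/(c_d\sigma^2(\hat\psi))\xrightarrow{P}J(G)$.*

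### 4.3 Scores based on extreme ranks

For an analysis of extremes we leave the centre of the distribution unspecified and assume the following.

**(T1)** $X_1,X_2,\ldots$ are iid with continuous margins. Their copula is that of a vector $Z^*$ with continuous margins whose law agrees with $\mathcal E_d(R,G)$ outside a bounded set. The function $P(G>\cdot)$ is regularly varying with index $-\alpha<0$.

**(T2)** $k=k(n)\to\infty$ and $k/n\to0$. For some $\delta\in(1/4,1/2)$ and every $s_0>0$,
$$\sup_{s_0\le s\le n/(2k)}\Big|\frac{Q(1-ks/n)}{Q(1-k/n)}-s^{-1/\alpha}\Big|=O(k^{-\delta}).$$

**(T3)** We have a correlation matrix $\tilde R=R+O_P(k^{-\delta})$ and an estimator $\tilde\alpha=\alpha+O_P(k^{-\delta})$.

For the $t_\alpha$-copula the supremum in (T2) is $O((k/n)^{1/\alpha})$. Under their assumptions, the tail copula estimators of Klüppelberg and Kuhn (2006, Section 4.3) have the rate required in (T3).

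Fix a nonzero $\psi\ge0$ in $C_c^\infty(\mathbb R)$ and $M$ with $\operatorname{supp}\psi\subset(-\infty,\log M)$. If $X_{ij}$ has rank $r$ among all $n$ observations, put $u=(r-\frac12)/n$ and
$$\hat Z_{ij}=\Big[\operatorname{sign}(u-\tfrac12)\,\big(\tfrac nk\min(u,1-u)\big)^{-1/\tilde\alpha}\Big]_M. \tag{4.4}$$

**Theorem 4.6.** *Assume (T1)–(T3), and let $T_n^{\rm tail}$ be the statistic (4.1) for the scores (4.4). If $\mathcal M$ is diagonally free at $R$, then $T_n^{\rm tail}\xrightarrow{d}\chi^2_{df}$. If $R$ is not in the closure of $\mathcal M$, then $T_n^{\rm tail}\xrightarrow{P}\infty$.*

The scalar $\hat n$ takes the place of the asymptotic covariance matrix in Klüppelberg and Kuhn (2006, Theorem 4.16). No correction is needed for the estimation of $\alpha$ or of the margins. We do not claim optimality for this test.

## 5 The tests at work

**Example 5.1.** [$t$-copulae] For the $t_\alpha$-copula, $S=(\alpha+d)G^2/(\alpha+G^2)$ and
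$$J(G)=\frac{\alpha+d}{\alpha+d+2}.$$
The two-factor design of Klüppelberg and Kuhn (2006, Example 5.1) has $d=10$ and $\alpha=3$, and it satisfies the conditions of Corollary 3.8. There $T_n\xrightarrow{d}\chi^2_{26}$. The noncentrality is $13/15$ of that of the likelihood ratio test for exactly normal data, and no test can improve on this in the sense of Theorem 3.6.

In general $J(G)>d/(d+2)$. The right-hand side is the factor achieved in the linear model by the estimator of Tyler (1987).

**Example 5.2.** [Comparison with Kendall's tau] Let $\Gamma_\tau$ be the asymptotic covariance matrix of the estimator $\sin(\pi\hat\tau/2)$, and let $b$ be the vector of the entries of $B$ above the diagonal. Under the alternatives of Theorem 3.5(ii), the weighted least squares test of Klüppelberg and Kuhn has noncentrality at most $b^T\Gamma_\tau^{-1}b$.

Let $GU$ have density proportional to $\exp(-|y|^{2\theta})$. Then $J(G)=(d+2\theta)/(d+2)$. As $\theta\to\infty$, this law tends in total variation to the uniform law on the ball. The kernels defining $\Gamma_\tau$ are bounded, so $\Gamma_\tau$ converges too.

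Its limit is nonsingular. Indeed, up to functions of one variable, the influence function of $\hat\tau_{ij}$ is eight times the distribution function of $(Z_i,Z_j)$. If a linear combination of influence functions vanishes almost surely, then it vanishes on a cube around zero. A mixed difference in $(z_i,z_j)$ shows that the coefficient of $\hat\tau_{ij}$ is zero.

Hence the noncentrality of the Kendall's tau test stays bounded while $J(G)\to\infty$. At every $R\neq I$ where the model is diagonally free, its Pitman efficiency relative to $T_n$ can be arbitrarily small.

**Example 5.3.** [Structures for which margins matter] The hypothesis $R_{12}=0$ is diagonally free exactly when $R_{1j}R_{2j}=0$ for all $j$, because $(RDR)_{12}=\sum_jR_{1j}R_{2j}D_{jj}$. For non-normal $G$ with finite information, ranks therefore lose power as soon as a third variable is correlated with both. For the hypothesis $(R^{-1})_{12}=0$ they lose none at any $R\ne I$.

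The equicorrelation model has dimension $d+1$, while $\mathcal N(R)$ has dimension $2d$ at each of its points $R\ne I$. It is therefore not diagonally free there.

## 6 Proofs

**Proof of Lemma 2.2:** The densities of $GU_1$ at $x$ and of $(GU_1,GU_2)$ at $z$ are constant multiples of
$$E\big[G^{-1}(1-x^2/G^2)^{(d-3)/2};\,G>|x|\big],\qquad E\big[G^{-2}(1-|z|^2/G^2)^{(d-4)/2};\,G>|z|\big].$$
The first formula gives (i), and the marginal density is bounded outside every neighbourhood of zero. For $M<M'<\omega$, restricting the second expectation to $G>M'$ gives a positive lower bound on $|z|\le M$. Now (ii) follows from $(Z_1,Z_2)\overset d=G(U_1,\rho U_1+\sqrt{1-\rho^2}\,U_2)$. ∎

**Proof of Lemma 2.4:** If $\mathcal I(G)<\infty$, integration by parts gives $\mu(\psi)=E[S\psi(\log G)]$, and $ES^2=c_dJ(G)$. The claim follows from the Cauchy–Schwarz inequality and the density of $C_c^1(-\infty,\log\omega)$ in $L^2(p)$.

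Otherwise $\omega=\infty$. By Huber (1981, Theorem 4.2), $\mathcal I(G)$ equals the supremum of $(E\psi'(\log G))^2/\sigma^2(\psi)$ over $\psi\in C^1_c(\mathbb R)$ with $\sigma^2(\psi)>0$. This supremum is infinite, and $|\mu(\psi)|\ge|E\psi'(\log G)|-d\,\sigma(\psi)$. ∎

**Proof of Lemma 3.4:** With $\psi$ and $\psi'$ evaluated at $\log G$,
$$G\,\Psi'(Y)[x]=(\psi'-2\psi)(x^TU)UU^T-\psi'\,(x^TU)I/d+\psi\,(xU^T+Ux^T). \tag{6.1}$$
For (i), take $x=GFU$ and use $EUU^T=I/d$ together with
$$E(U^TFU)UU^T=\big(F+F^T+(\operatorname{tr}F)I\big)/c_d. \tag{6.2}$$

For (ii), write $a=a_j$, $b=b_j$ and $t=a^TU$, and note that $|a|=a^Tb=1$. Given $t$, the vector $U-ta$ is symmetric with covariance matrix $(1-t^2)(I-aa^T)/(d-1)$. Therefore $E(U\mid t)=ta$ and, with $w=t(1-t^2)/(d-1)$,
$$E\big((b^TU)UU^T\mid t\big)=(t^3-3w)\,aa^T+w\,(I+ab^T+ba^T). \tag{6.3}$$
By (6.1), $E(\Psi'(Y)[b]\mid G,t)$ is a linear combination of $I$, $aa^T$ and $ab^T+ba^T$. Multiplication by $A$ on both sides turns these into $R$, $RDR$ and $RD+DR$, where $D=e_je_j^T$ and $e_j$ is the $j$-th unit vector. All three lie in $\mathcal N(R)$. Since $Z_j=Gt$, the claim follows. ∎

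**Proof of Proposition 4.2:** Write $O^*(x_n)$ for a quantity which, for some constant $C$, is bounded by $x_n(\log n)^C$ with probability tending to one. Let $A=R_n^{1/2}$, $Y_i=A^{-1}Z_i$ and $\tilde R^{-1/2}=(I+F)A^{-1}$, and let $b_j$ be the columns of $A^{-1}$. We work on the event in (A2), where $F=O(\varepsilon)$.

*Step 1: Taylor expansion.* Put $v_{ij}=\hat Z_{ij}-[Z_{ij}]_M$. If $\max_j|Z_{ij}|\le M$, then $\hat Z_i=Z_i+v_i$. Otherwise both $\hat Z_i$ and $Z_i+v_i$ have a component of modulus at least $M-\varepsilon$. Since $\tilde R$ has unit diagonal, $|\tilde R^{-1/2}z|\ge\max_j|z_j|$, so both vectors then give zero summands in Definition 4.1. Thus we may always replace $\hat Y_i$ by
$$\tilde R^{-1/2}(Z_i+v_i)=Y_i+FY_i+\sum_jv_{ij}b_j+O(\varepsilon^2). \tag{6.4}$$

Only observations with $|Y_i|\le2L_n$ contribute. By (A1), the first two derivatives of $\Psi$ are bounded by a power of $\log n$, and so are the first derivatives of the summands of $\hat\mu$ and $\hat\sigma^2$. Hence
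$$\hat\mu=\mu+O^*(\varepsilon),\qquad\hat\sigma^2=\sigma^2+O^*(\varepsilon), \tag{6.5}$$
which gives $\hat n/n^*\to1$. With $\bar\Psi=n^{-1}\sum_i\Psi(Y_i)=O^*(n^{-1/2})$, we also have
$$\frac1n\sum_i\Psi(\hat Y_i)=\bar\Psi+\frac1n\sum_i\Psi'(Y_i)[FY_i]+\frac1n\sum_{i,j}v_{ij}\Psi'(Y_i)[b_j]+O^*(\varepsilon^2). \tag{6.6}$$
The second term is linear in $F$. It therefore equals the right-hand side of Lemma 3.4(i) up to $O^*(\varepsilon n^{-1/2})$.

*Step 2: the marginal term.* Fix $j$ and put
$$\zeta_i=\Psi'(Y_i)[b_j]-E(\Psi'(Y_i)[b_j]\mid Z_{ij}).$$
Order the observations by $Z_{ij}$ and cut them into at most $1+1/\varepsilon$ consecutive blocks of length at most $\lceil\varepsilon n\rceil$. Given $Z_{1j},\dots,Z_{nj}$, the $\zeta_i$ are independent, centred and bounded by a power of $\log n$. By Hoeffding's inequality and a union bound, the largest partial sum within any block is $O^*(\sqrt{\varepsilon n})$.

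In this order, $(v_{ij})_i$ is a difference of two monotone sequences. Its total variation is at most $4M+2\varepsilon$, and its entries are bounded by $\varepsilon$. Summation by parts in each block gives
$$\Big\|\sum_iv_{ij}\zeta_i\Big\|\le\big((1+1/\varepsilon)\varepsilon+4M+2\varepsilon\big)\,O^*(\sqrt{\varepsilon n})=O^*(\sqrt{\varepsilon n}).$$
By Lemma 3.4(ii), the third term of (6.6) is therefore $\Delta_0+O^*(\sqrt{\varepsilon/n})$, where $A\Delta_0A\in\mathcal N(R_n)$ and $\Delta_0=O^*(\varepsilon)$.

*Step 3: the estimator.* We have $\tilde R^{1/2}(F+F^T)\tilde R^{1/2}=R_n-\tilde R+O(\varepsilon^2)$. Inserting (6.5) and (6.6) in (4.1) yields
$$\hat\Sigma=R_n+\frac{c_d}{\mu}A\bar\Psi A+\Delta+O^*\big(\varepsilon^2+\sqrt{\varepsilon/n}\big), \tag{6.7}$$
where
$$\Delta=\frac{c_d}\mu A\Delta_0A-\frac{2\operatorname{tr}F}dR_n\in\mathcal N(R_n),\qquad \Delta=O^*(\varepsilon).$$
In particular, $\hat\Sigma\to R$ in probability.

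Now let $\mathcal M$ be diagonally free at $R$ and $R_n-R=O(n^{-1/2})$. In the representation (3.1) of $\Delta$, the diagonal matrices supplied by the proof of Lemma 3.4 are $O^*(\varepsilon)$. Replacing $R_n$ by $R$ there shows that $\Pi\Delta=O^*(\varepsilon n^{-1/2})$.

Put $\xi_n=\sqrt{n^*}(c_d/\mu)\Pi(A\bar\Psi A)$. For a symmetric matrix $C$ of trace zero, (6.2) gives $\operatorname{Var}\operatorname{tr}(C\Psi(Y_1))=2\sigma^2\operatorname{tr}(C^2)/c_d$. For $B\in\mathcal T^\perp$, the matrix $R^{-1/2}BR^{-1/2}$ has trace zero, because $R\in\mathcal T$. Hence the inner product of $\xi_n$ with $B$ is centred, with variance tending to $\|B\|_R^2$. Its independent summands are bounded by $n^{-1/2}$ times a power of $\log n$. By Lindeberg's theorem, $\xi_n$ is asymptotically standard normal.

*Step 4: the discrepancy.* We have $D_{\rm ML}(\Sigma_1,\Sigma)=\sum_l(\kappa_l-1-\log\kappa_l)$, where $\kappa_l$ are the eigenvalues of $\Sigma_1\Sigma^{-1}$. Let $\Sigma_1=R+B$ with $B\to0$. Comparison with $\Sigma=R$ shows that only matrices $\Sigma=R+O(\|B\|)$ matter in the infimum over $\mathcal M$. For these, $D_{\rm ML}(\Sigma_1,\Sigma)=(1+O(\|B\|))\|\Sigma_1-\Sigma\|_R^2$. Since $\mathcal M$ is $C^2$ near $R$,
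$$\inf_{\Sigma\in\mathcal M}D_{\rm ML}(R+B,\Sigma)^{1/2}=(1+O(\|B\|))\big(\|\Pi B\|_R+O(\|B\|^2)\big).$$
Take $B=\hat\Sigma-R=O^*(\varepsilon)$ and use (6.7). As $n^*=O^*(n)$ and $\delta>1/4$, all remainders are negligible, and (4.2) follows. ∎

**Proof of Proposition 4.5:** The identity $\tau_{jj'}=(2/\pi)\arcsin (R_n)_{jj'}$ of Lindskog, McNeil, and Schmock (2003) gives $\tilde R-R_n=O_P(N^{-1/2})$. Since $R\ne I$, the selected pair has a nonzero limiting correlation and the correct sign with probability tending to one. There are finitely many pairs, so it suffices to treat a fixed pair with correlation $\rho_n\to\rho\in(0,1)$.

Denote its latent pilot values by $(x_i,y_i)$, the order statistics of the $y_i$ by $y_{(s)}$, and the conditional distribution function by $H(y\mid x)$.

*Step 1: the true quantiles are feasible.* Two statements hold with probability tending to one. First, by the Dvoretzky–Kiefer–Wolfowitz inequality, every relative rank in either subsample differs from the corresponding $H(Z_{ij})$ by at most $K/(2N)$. Second,
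$$\sup_y\Big|\sum_{i:\,r<r_i\le r+\ell}\big(1\{y_i\le y\}-H(y\mid x_i)\big)\Big|\le\lambda/2\quad\text{for all }r.$$
To see this, condition on the $x_i$ and apply Hoeffding's inequality at points where $\sum_iH(y\mid x_i)$ takes the values $1,\dots,\ell-1$. Then use monotonicity and a union bound.

We work on this event from now on. By conditional symmetry,
$$\Big|W_r(s,t)-\sum_{i:\,r<r_i\le r+\ell}\big(H(y_{(s)}\mid x_i)-H(2\rho_nx_i-y_{(t)}\mid x_i)\big)\Big|\le\lambda. \tag{6.8}$$
If $W_r(s,t)<-\lambda$, then $y_{(s)}+y_{(t)}<2\rho_nx_i$ for some $i$ in the strip starting at $r$. If $W_{r'}(s',t')>\lambda$, then $y_{(s')}+y_{(t')}>2\rho_nx_{i'}$ for some $i'$ in the strip starting at $r'$. For $r+\ell\le r'$ we have $x_i<x_{i'}$. Since $Q((s-K)/N)\le y_{(s)}\le Q((s+K)/N)$, the vector $(Q(s/N))_s$ belongs to $\mathcal Q$.

*Step 2: feasible points preserve the order of sums.* For $q\in\mathcal Q$, interpolate $s\mapsto q_s$ linearly and put $h(y)=q_{NH(y)}$. On each compact subset of $(-\omega,\omega)$, this function is defined for large $N$, continuous and non-decreasing. Also $h(0)=0$ and $h(1)=1$. Put $\eta=N^{-1/3}\log N$ and
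$$\mathcal D=\Big\{(y,y'):\ y+y'\ne0,\ \frac{(y+y')^2}{4\rho^2}+\frac{(y-y')^2}{4(1-\rho^2)}<\omega^2\Big\}\subset(-\omega,\omega)^2.$$
We claim that for each compact subset of $\mathcal D$ there is a constant $C$ such that, for large $N$, all $q\in\mathcal Q$ and all $(y,y')$, $(z,z')$ in this subset,
$$y+y'+C\eta\le z+z'\quad\Longrightarrow\quad h(y)+h(y')\le h(z)+h(z'). \tag{6.9}$$

Take $s=\lceil NH(y)\rceil+K$ and $t=\lceil NH(y')\rceil+K$. Put $x=(y+y')/(2\rho_n)+\kappa\eta$ and $r=\lfloor NH(x)\rfloor$, with a constant $\kappa$ to be chosen. As $Q$ is locally Lipschitz, $y_{(s)}$, $y_{(t)}$ and all $x_i$ in the strip are within $o(\eta)$ of $y$, $y'$ and $x$, respectively. By Lemma 2.2(ii), each summand in (6.8) is at most $-c\kappa\eta$ for large $N$, where $c>0$ does not depend on $\kappa$. Since $\ell\eta\ge\lambda/2$, any $\kappa>4/c$ gives $W_r(s,t)<-\lambda$.

In the same way, $W_{r'}(s',t')>\lambda$ for $s'=\lfloor NH(z)\rfloor-K$, $t'=\lfloor NH(z')\rfloor-K$, $x'=(z+z')/(2\rho_n)-\kappa\eta$ and $r'=\lfloor NH(x')\rfloor$. With $C=4\kappa+2$ we have $x'-x\ge\eta$, so that $r'\ge r+\ell$ for large $N$. Now (4.3) gives (6.9).

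*Step 3: approximate linearity on one interval.* This is a stability argument of the type introduced by Hyers (1941). Choose $a>0$ so small that $[a,5a]^2\subset\mathcal D$ and $(0,4a)\in\mathcal D$. Let $h_0$ be the affine function which agrees with $h$ at $a$ and $5a$, and let $\theta\ge0$ be its slope. We show that
$$|h-h_0|\le C\theta\eta\quad\text{on }[a,5a]. \tag{6.10}$$

We may add a positive multiple of the identity to $h$ and let it tend to zero afterwards. Then $h$ is strictly increasing and the conclusion of (6.9) is strict. Consequently, the inverse $g$ of $h$ satisfies
$$\big|g(u)+g(u')-2g\big((u+u')/2\big)\big|\le C\eta,\qquad u,u'\in h([a,5a]).$$
The function $g-h_0^{-1}$ satisfies the same inequality and vanishes at both endpoints. Let its modulus attain its maximum $m_0$ at $u_0$. Take for $u$ the nearer endpoint and put $u'=2u_0-u$. This gives $2m_0\le m_0+C\eta$. Hence $|y-h_0^{-1}(h(y))|\le C\eta$ on $[a,5a]$, which is (6.10).

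*Step 4: extension.* Call a point *controlled* if a bound of the form (6.10) holds in a fixed neighbourhood of it, with some constant, for all large $N$ and all $q\in\mathcal Q$. Suppose that $(y,y')\in\mathcal D$ and that $y'$ and $\bar y=(y+y')/2$ are controlled. Since $(\bar y,\bar y)\in\mathcal D$, (6.9) gives, for $z$ near $y$,
$$2h\big(\tfrac{z+y'}2-C\eta\big)\le h(z)+h(y')\le2h\big(\tfrac{z+y'}2+C\eta\big).$$
Thus $y$ is controlled.

The choice $(y,y')=(0,4a)$ shows that $0$ is controlled. If all points of $(-y_0,y_0)$ are controlled and $0<y_0<\omega$, then so are $\pm y_0$, by the choice $(y,y')=\pm(y_0,(2\rho^2-1)y_0)\in\mathcal D$. The controlled points form an open set, so they exhaust $(-\omega,\omega)$.

By compactness, (6.10) holds on every compact subinterval, with a suitable constant. Evaluating it at $0$ and $1$ gives $\theta=1+O(\eta)$ and $h_0(0)=O(\eta)$. Therefore
$$\sup_{q\in\mathcal Q}|q_s-Q(s/N)|=O(\eta), \tag{6.11}$$
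uniformly for $s/N$ in any compact subset of $(0,1)$.

*Step 5: the scores.* Since $\eta+K/N=o(\varepsilon_n)$, all indices in such a compact set are eventually reliable. Hence $\hat M>M$ eventually, for each $M<\omega$.

The index $s$ of an observation satisfies $|s/N-H(Z_{ij})|\le K/N$. If $s\in[s_-,s_+]$, then both $\hat q_s$ and $Z_{ij}$ lie between $\inf_{\mathcal Q}q_{s-K}$ and $\sup_{\mathcal Q}q_{s+K}$, so they differ by at most $\varepsilon_n$. If $s>s_+$, then $\hat Z_{ij}=\hat M$ and
$$Z_{ij}\ge\inf_{\mathcal Q}q_{s_+-K}\ge\hat q_{s_+}-\varepsilon_n\ge\hat M-\varepsilon_n.$$
The case $s<s_-$ is symmetric. This proves (i).

*Step 6: the weight.* The argument leading to (6.4) is deterministic, so it applies to the pilot sample with the random bound $\hat M$. Together with Hoeffding's inequality for at most $\log n$ fixed functions, it gives (6.5) simultaneously for all candidates which satisfy the support and norm conditions. For admissible functions it follows that $\mu,\sigma^2\ge1/2$ and $\hat\mu^2/\hat\sigma^2=(1+o_P(1))\mu^2/\sigma^2$, uniformly.

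Let $0<J'<J(G)$. By Lemma 2.4, after scaling and approximation, some fixed $\psi_l$ is supported in $(-\infty,\log\omega)$ and has $\mu>1$, $\sigma^2>1$ and $\mu^2/(c_d\sigma^2)>J'$. By (i), it is admissible with probability tending to one. The ratio for $\hat\psi$ is then at least $J'-o_P(1)$. By Lemma 2.4 it is at most $J(G)$ when $\omega=\infty$, and the Cauchy–Schwarz bound in its proof gives the same when $\mathcal I(G)<\infty$. This proves (ii). ∎

**Proof of Theorem 3.5:** Condition on the pilot sample, and apply Proposition 4.2 to the other $n-N$ observations with $\delta=3/10$, $M=\hat M$ and $\psi=\hat\psi$. Proposition 4.5 supplies (A1), (A2) and $n^*/n\to J(G)$. These statements hold in probability, which suffices by passing to almost surely convergent subsequences.

Parts (i) and (ii) now follow from (4.2). In (iii), $\hat\Sigma\to R$ keeps the infimum in (4.1) away from zero, while $\hat n\to\infty$ in probability. ∎

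**Proof of Theorem 3.6:** We work in the coordinates $y=A^{-1}z$, where $A=R^{1/2}$. For $B\in\mathcal T^\perp$ put $C_B=A^{-1}BA^{-1}$. Since $DR+RD\in\mathcal T$ for all diagonal $D$,
$$\operatorname{tr}C_B=0,\qquad a_j^TC_Bb_j=0\quad(j=1,\dots,d). \tag{6.12}$$

*Step 1: score functions.* The alternative $R+B$ is generated by the map $y\mapsto(I+C_B)^{1/2}y$. For $v\in C_c^\infty(0,\infty)$ and small $\tau$, the increasing marginal transformation $z_j\mapsto z_j+\tau v(z_j)$ corresponds to $y\mapsto y+\tau v(a_j^Ty)b_j$.

Each of these two families acts on square roots of densities by a strongly continuous family of unitary operators on $L^2(\mathbb R^d)$. On $g\in C_c^\infty(\mathbb R^d\setminus\{0\})$ the action is differentiable. Its difference quotients are bounded by a constant times $\|g\|_2+\||y|\nabla g\|_2$, because $v(x)/x$, $v$, $v'$ and $v''$ are bounded. The density $f$ of $Y$ is proportional to $|y|^{-d}p(\log|y|)$. Since $\sqrt p$ has a square integrable derivative, $\sqrt f$ is a limit of such functions $g$ in this norm.

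Hence both families, and their composition, are differentiable in quadratic mean at zero. With $t=a_j^TU$, the score functions are
$$\dot\ell_B=\tfrac12S\,U^TC_BU,\qquad \dot\ell_v=-v'(Gt)+S\,G^{-1}v(Gt)\,b_j^TU.$$
By (6.2), $E\dot\ell_B^2=J(G)\|B\|_R^2$.

*Step 2: proof of (i).* The limit experiment consists of observing $\xi\sim N(\vartheta,I)$ in $\mathcal T^\perp$, where $\vartheta=J(G)^{1/2}B$. By tightness and Le Cam's third lemma, every subsequence of the power functions has a pointwise convergent subsequence. Its limit is the power function of a level $\gamma$ test in the limit experiment; see van der Vaart (1998, Theorem 15.1). The averages converge by bounded convergence.

The likelihood ratio of the uniform mixture over a sphere is strictly increasing in $|\xi|$. By the Neyman–Pearson lemma, the χ² test maximizes the average power, and it is the only maximizer up to null sets. This proves (i).

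*Step 3: some marginal score is correlated with some $\dot\ell_B$.* Under the assumptions of (ii) there are $j$ and $B\in\mathcal T^\perp$ with $a_j^TC_Ba_j\ne0$. By (6.3) and (6.12),
$$E(U^TC_BU\mid t)=\frac{dt^2-1}{d-1}\,a_j^TC_Ba_j,\qquad E\big((b_j^TU)U^TC_BU\mid t\big)=\frac{(d+2)t^3-3t}{d-1}\,a_j^TC_Ba_j.$$
Hence $E\dot\ell_B\dot\ell_v$ is a fixed nonzero multiple of
$$\Lambda(v)=E\Big[S^2G^{-1}v(Gt)\big((d+2)t^3-3t\big)-S\,v'(Gt)(dt^2-1)\Big].$$

Suppose that $\Lambda$ vanishes on $C_c^\infty(0,\infty)$. Let $z$ be purely imaginary and put $v_z(x)=x^{1+z}1\{x>0\}$. Multiply $v_z$ by $\chi((\log x)/l)$, where $\chi\in C_c^\infty(\mathbb R)$ equals one near zero, and let $l\to\infty$. Both $v(x)/x$ and $v'(x)$ stay bounded, and $ES^2<\infty$. By dominated convergence, $\Lambda(v_z)=0$.

The moments
$$e(z):=E(t^z;\,t>0)=\frac{\Gamma(d/2)\,\Gamma((z+1)/2)}{2\sqrt\pi\,\Gamma((z+d)/2)}$$
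do not vanish for $\operatorname{Re}z\ge0$, and they satisfy $e(z+2)=e(z)(z+1)/(z+d)$. Since $G$ and $t$ are independent,
$$\Lambda(v_z)=(d-1)\,e(z)\,\frac{z(z+1)}{z+d}\Big(\frac{E\,S^2G^z}{z+d+2}-E\,SG^z\Big).$$
It follows that $ES^2G^z=(z+d+2)\,ESG^z$ on the imaginary axis, at $z=0$ by continuity.

Regard $S$ as the function $d-p'/p$. Both $Sp$ and $S^2p$ are integrable, so uniqueness of Fourier transforms gives
$$(Sp)'=(d+2-S)\,Sp$$
in the sense of distributions. In particular, $Sp$ has an absolutely continuous version. On a component of $\{p>0\}$ we insert $p'=(d-S)p$ and obtain $S'=2S$. Thus
$$p(x)=c_1\exp(d\,x-c_2e^{2x})$$
on this component. This function has no zero and $p$ is continuous, so the component is $\mathbb R$. Integrability forces $c_2>0$. Then $G$ is normal, contrary to our assumption. Hence $\Lambda(v)\ne0$ for some $v\in C_c^\infty(0,\infty)$.

*Step 4: proof of (ii).* Fix this $v$ and $j$, and put $\tau(B)=-E\dot\ell_B\dot\ell_v/E\dot\ell_v^2$. This is a nonzero linear form on $\mathcal T^\perp$. Apply $z_j\mapsto z_j+n^{-1/2}\tau(B)v(z_j)$ to the alternative $\mathcal E_d(R+B/\sqrt n,G)$. For large $n$ this leaves the ranks unchanged, and it does not affect the null law. The new family has score $\dot\ell_B+\tau(B)\dot\ell_v$ and information
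$$J(G)\|B\|_R^2-\tau(B)^2E\dot\ell_v^2.$$

In suitable orthonormal coordinates, its limit experiment arises from that of Step 2 by replacing $\xi_1$ with $\varrho\xi_1+\sqrt{1-\varrho^2}\,\zeta$. Here $0\le\varrho<1$, and $\zeta$ is an independent standard normal variable. Let $\beta^*$ be the largest average power of a level $\gamma$ test in this experiment. It is attained, by the Neyman–Pearson lemma.

Integrating the optimal test over $\zeta$ gives a test based on $\xi$ which has the same power function and is continuous in $\xi_1$. Such a test cannot agree almost everywhere with the χ² test. By the uniqueness in Step 2, $\beta^*<\beta(J(G)c)$. The subsequence argument of Step 2 completes the proof. ∎

**Proof of Corollary 3.8:** For each $j$ choose disjoint sets $P,P'$ of $m$ indices different from $j$ such that the corresponding rows of $L$ form nonsingular matrices. Then $\det R_{PP'}\ne0$. This minor vanishes on all models with fewer factors. Hence $R\ne I$, and $R$ is not in the closure of any of these models.

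For every $\Sigma=LL^T+D\in\mathcal M_m$ near $R$,
$$D_{jj}=\Sigma_{jj}-\Sigma_{jP'}\Sigma_{PP'}^{-1}\Sigma_{Pj}.$$
So $D$ and the rank $m$ matrix $LL^T$ are smooth functions of $\Sigma$. Therefore $\mathcal M_m$ is an embedded manifold of dimension $d+dm-m(m-1)/2$ near $R$. Now apply Example 3.3 and Theorem 3.5. ∎

**Proof of Theorem 4.6:** We may take $X_i=Z_i^*$. Put $t_n=Q(1-k/n)$. We first show that
$$\max_{i,j}\big|\hat Z_{ij}-[Z^*_{ij}/t_n]_M\big|=O_P(k^{-\delta}). \tag{6.13}$$

Taking $s=n/(2k)$ and $s=n/(4k)$ in (T2) shows that $(k/n)^{1/\alpha}$ and $1/t_n$ are $O(k^{-\delta})$. Let $V_{ij}$ be the probability integral transform of $Z^*_{ij}$. By (T1), $Z^*_{ij}-Q(V_{ij})$ is bounded. So we may replace $Z^*_{ij}$ by $Q(V_{ij})$ in (6.13).

Choose $s_0$ with $s_0^{-1/\alpha}>2M$, and consider the range $\min(V_{ij},1-V_{ij})\ge ks_0/n$. If $\hat F$ is a uniform empirical distribution function, then $\hat F(x)/x$ is a reverse martingale. Doob's inequality, applied in both tails, shows that the values $u$ in (4.4) satisfy
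$$\min(u,1-u)=\min(V_{ij},1-V_{ij})\,\big(1+O_P(k^{-1/2})\big)$$
uniformly in this range. Moreover, $s^{-1/\tilde\alpha}-s^{-1/\alpha}=O_P(k^{-\delta})$ uniformly in $s\ge s_0/2$. If $u-\frac12$ and $V_{ij}-\frac12$ have different signs, both terms in (6.13) are $O_P(k^{-\delta})$. Together with (T2), this proves (6.13) in the range considered. Outside it, by monotonicity, both terms equal the same value $\pm M$ with probability tending to one.

Now choose $c>0$ with $\operatorname{supp}\psi\subset(\log 2c,\log M)$. By (6.13) and (T3), with probability tending to one, the observations with $|R^{-1/2}Z_i^*|\le ct_n$ contribute zero to all sums in Definition 4.1. Deleting them changes neither $\hat\Sigma$ nor $\hat n$.

By the lemma of Breiman (1965), $P(GU_1>x)\sim E(U_1^+)^\alpha\,P(G>x)$ as $x\to\infty$. Hence the number of remaining observations, divided by $k$, tends in probability to a positive constant. Given their indices, the vectors $Z_i^*/t_n$ are iid $\mathcal E_d(R,G_n)$ for large $n$, where $G_n$ has the law of $G/t_n$ given $G>ct_n$.

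The variables $G_n$ converge weakly to a Pareto variable $G_\infty$ on $(c,\infty)$ with index $\alpha$. Therefore $\mu(\psi)\to(d+\alpha)E\psi(\log G_\infty)>0$, and $\sigma^2(\psi)$ also has a positive limit. Proposition 4.2 applies conditionally, with any exponent in $(1/4,\delta)$, and both claims follow as in the proof of Theorem 3.5. ∎
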